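\documentclass[letterpaper, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\LDS}{\mathcal{LDS}}
\newcommand{\PS}{\mathcal{PS}}
\newcommand{\GS}{\mathcal{GS}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\title{Linear-Threshold Networks and Their Timescale Limits\\ Beyond Diagonal Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear-threshold networks with synaptic matrix $W$ and diagonal dissipation $D$ are known to be globally exponentially stable when $A=W-D$ is Lyapunov diagonally stable (LDS). So are their fast (projected) and slow (hard-selector) limits. We weaken this hypothesis and make the conclusion uniform. The new hypothesis, groupwise stability, couples different populations in the certificate. Its pairwise case is a linear matrix inequality of size $O(n^2)$, which holds for every LDS matrix and, for each $n\ge3$, on a nonempty open set of matrices that are not LDS. Under groupwise stability we prove global exponential stability at every timescale, in both limits, and for all firing-rate networks with nondecreasing $1$-Lipschitz activations. The length of a trajectory is at most its initial error times a constant that depends only on $A$. For three populations the condition is exact: it holds if and only if the linear-threshold network is globally stable for all inputs and all time constants.
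\end{abstract}

\section{Introduction}
Firing-rate models describe neural populations through a leak and a nonlinear recurrent drive. When the synaptic matrix is asymmetric there is in general no energy function, and convergence has to come from other structure. For Hopfield networks, Forti and Tesi~\cite{FT} showed that \emph{Lyapunov diagonal stability} (LDS) is enough.

For the \emph{linear-threshold network} (LTN), Retnaraj, Betteti, Davydov, Bullo and Cort\'es~\cite{src} introduced a family indexed by a timescale $\tau$. Its endpoints are a projected dynamical system (PDS) and a hard-selector system (HSS). Under LDS, they proved that the first is globally exponentially stable (GES) and that the second is globally asymptotically stable (GAS)~\cite[Theorems V.4 and VI.6]{src}. Retnaraj, Betteti, Bullo and Cort\'es~\cite{cert} then proved, again under LDS, that both endpoints and all firing-rate networks with nondecreasing $1$-Lipschitz activations are GES. The prefactor in~\cite[Theorem IV.6]{cert} is uniform in the input and the activation, but it depends on the dissipation, and hence on $\tau$ along the family.

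In the other direction, stability for all inputs requires every principal submatrix of $W-D$ to be Hurwitz~\cite{NC}. Sab\u{a}u~\cite{Sab} showed with three populations that this is not sufficient. We show that the LDS theorems extend into the gap between the two conditions.

\textbf{Contributions:} Write $A=W-D$.
\begin{enumerate}[(i)]
\item We define \emph{groupwise stability} of $A$ and a pairwise special case, which is a semidefinite feasibility problem. For every $n\ge3$, the pairwise condition is strictly weaker than LDS. It holds for every LDS network augmented with local feedforward inhibition of gain at most one.
\item Under groupwise stability we prove, for all $\tau>0$,
\[
\|x(t)-x^\star\|\le M\mathrm e^{-\rho\min\{1,d_{\min}/\tau\}t}\|x(0)-x^\star\|,
\]
where $d_{\min}$ is the smallest dissipation rate and $M,\rho$ depend only on $A$. The same constants serve for both endpoints and for all nondecreasing $1$-Lipschitz activations (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
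\item For $n=3$, we show that the condition is necessary and sufficient for global stability under all inputs and time constants, and we express it through principal minors (Theorem~\ref{thm:three}).
\end{enumerate}

The proof follows the general plan of integral quadratic constraints~\cite{MR}. The Lyapunov functions of~\cite{cert} express a passivity relation between the derivatives of the state and of the drive of a single population; compare $\delta$-passivity~\cite{FS}. Our main new ingredient is a family of such constraints for several populations with unrelated activations. We obtain it by a last-entrance argument in the spirit of Riesz's rising sun lemma. Matrix cones similar to ours occur in the static ReLU multipliers of~\cite{Ebi}.

The closest precedent for (iii) is the theorem of Wang, Shao and Dai~\cite{WSD} that D-stability implies global stability of the positive equilibrium of a three-species Lotka--Volterra system. Like Section~VII, their work draws on the dual criterion for diagonal stability~\cite{BBP}. For Hopfield networks with two neurons, see~\cite{LW}.

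Sections~II and~III contain the background and the problem. Section~IV introduces the certificate, Section~V derives a dissipation estimate from it, and Section~VI proves stability. Section~VII treats three populations. Sections~VIII and~IX discuss the results and conclude.

\section{Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $z_\pm=\max(\pm z,0)$, and $[\cdot]_0^1$ for entrywise clipping to $[0,1]$. The Euclidean norm is $\|\cdot\|$ and the unit vectors are $\mathbf e_i$. For vectors, $\ge$ is entrywise and $\gg$ means strict inequality in every entry. The positive diagonal matrices form the set $\mathbb D^n_+$, and $A_{II}$ is the principal submatrix on $I\subseteq[n]$. We write $A\in\LDS$ if $A^\top\Lambda+\Lambda A\prec0$ for some $\Lambda\in\mathbb D^n_+$.

A \emph{monotone curve} is a connected set $\G\subset\R^2$ such that $(\xi-\xi')(\zeta-\zeta')\ge0$ for all $(\xi,\zeta),(\xi',\zeta')\in\G$.

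\subsection{Matrix classes}
A matrix $B$ is a \emph{P-matrix} if its principal minors are positive. Equivalently, each $v\ne0$ has an index $i$ with $v_i(Bv)_i>0$~\cite{FP}. A matrix $A$ is \emph{D-stable} if $SA$ is Hurwitz for all $S\in\mathbb D^n_+$. A $4\times4$ matrix is positive semidefinite and entrywise nonnegative if and only if it is a finite sum of matrices $cc^\top$ with $c\ge0$~\cite{MM}.

\subsection{Level sets of Lipschitz functions}
For a Lipschitz function $f$ on an interval and a measurable $\varphi\ge0$, the area formula~\cite[Section 3.3]{EG} states that
\begin{equation}\label{eq:area}
\int\varphi\,|\dot f|\,dt=\int_\R\sum_{t:\,f(t)=\lambda}\varphi(t)\,d\lambda .
\end{equation}
Given a null set of times, almost every level set of $f$ avoids it and consists of points where $\dot f$ exists and is nonzero. On any single level set, $\dot f=0$ a.e. We also use the fact that injective Borel maps between Borel subsets of $\R$ send Borel sets to Borel sets~\cite[Theorem 15.1]{Kec}.

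\section{Problem setup}
Let $D=\diag(d_1,\dots,d_n)\in\mathbb D^n_+$, $W\in\R^{n\times n}$, $A=W-D$ and $u\in\R^n$. On $\R^n$, consider
\begin{align}
\dot x&=-Dx+\Phi(Wx+u),\tag{FR}\label{eq:FR}\\
\dot x&=\tfrac1\tau\big(-Dx+[Dx+\tau(Ax+u)]_0^1\big),\tag{$\tau$-LTN}\label{eq:LTN}
\end{align}
where $\tau>0$ and $\Phi$ acts entrywise through nondecreasing $1$-Lipschitz functions $\phi_i$. The endpoints of the second family, identified in~\cite{src}, evolve on $\X=\prod_i[0,1/d_i]$:
\begin{align}
\dot x&=\Pi_\X(x,Ax+u),\tag{PDS}\label{eq:PDS}\\
\dot x&\in-Dx+\mathcal H(Ax+u).\tag{HSS}\label{eq:HSS}
\end{align}
Here $\Pi_\X(x,v)$ sets to zero the entries of $v$ that point out of $\X$ at $x$. The $i$th factor of $\mathcal H(g)$ is $\{0\}$, $[0,1]$ or $\{1\}$ as $g_i$ is negative, zero or positive, and~\eqref{eq:HSS} is written in slow time. For invertible $A$, both endpoints have solutions from every point of $\X$, and all solutions stay in $\X$~\cite[Sections V and VI]{src}. They are therefore Lipschitz. Our statements about~\eqref{eq:HSS} concern all its solutions.

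A system \emph{with time constants} $T\in\mathbb D^n_+$ is obtained by replacing $\dot x$ with $T\dot x$. In the variable $Tx$, it is a system of the same kind with data $(AT^{-1},DT^{-1})$.

\begin{problem}[Stability beyond LDS]
Find a condition on $A$, weaker than LDS, under which all four systems are GES for all $D$, $u$, $\tau$, $\Phi$ and $T$, with a prefactor independent of these data.
\end{problem}

We treat the four systems through a single model,
\begin{equation}\label{eq:CF}
\big(x_i+a_i\dot x_i,\ (Ax+u)_i-b_i\dot x_i\big)\in\G_i,\quad i\in[n],
\end{equation}
where each $\G_i$ is a monotone curve, $a_i,b_i\ge0$ and $a_i+b_i>0$. A solution is a locally Lipschitz function on $[0,\infty)$ that satisfies~\eqref{eq:CF} a.e. An equilibrium is a constant solution.

\begin{lemma}[Common form]\label{lem:form}
Solutions of~\eqref{eq:FR}, \eqref{eq:LTN}, \eqref{eq:PDS} and~\eqref{eq:HSS} satisfy~\eqref{eq:CF}, with $(a_i,b_i)$ respectively equal to
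\[
(1/d_i,1),\quad(\tau/d_i,1),\quad(0,1),\quad(1/d_i,0).
\]
Time constants multiply $(a_i,b_i)$ by $T_{ii}$.
\end{lemma}
\begin{proof}
The set $\G_i=\{(\phi_i(w)/d_i,\,w-\phi_i(w)):w\in\R\}$ is a monotone curve. For~\eqref{eq:FR}, take $w=(Wx+u)_i$. For $\phi_i=[\cdot]_0^1$, the curve is the union of $\{0\}\times(-\infty,0]$, $[0,1/d_i]\times\{0\}$ and $\{1/d_i\}\times[0,\infty)$. The claims for the endpoints follow from this description. For~\eqref{eq:LTN}, take $w=d_ix_i+\tau(Ax+u)_i$ and note that this curve is unchanged when its second coordinate is divided by~$\tau$.
\end{proof}

\section{The certificate: groupwise and pairwise stability}
Call a quadratic form $F$ on $\R^k$, $k\ge2$, \emph{admissible} if for each pair $i\ne j$ there is $c_{ij}\ge0$ such that
\begin{equation}\label{eq:adm}
F(w)\ge-c_{ij}w_iw_j\quad\text{for all }w\in\R^k .
\end{equation}
Such a form can be negative only when $w\gg0$ or $w\ll0$. For $y\in\R^n\setminus\{0\}$ with support $I$, define
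\[
C_yv=\big((y_iv_i)_{i\in I},\ -y^\top Av\big)\in\R^{|I|+1}.
\]

\begin{definition}[Groupwise stability]
We write $A\in\GS$ if there are finitely many vectors $y^l\ne0$ and admissible forms $F_l$ such that
\begin{equation}\label{eq:GS}
\textstyle\sum_lF_l(C_{y^l}v)<0\quad\text{for all }v\ne0 .
\end{equation}
\end{definition}

\begin{lemma}[P-matrix property]\label{lem:P}
If $A\in\GS$, then $-A$ is a P-matrix.
\end{lemma}
\begin{proof}
Suppose $v_i(Av)_i\ge0$ for all $i$. Then the entries of $C_yv$ never share a strict sign, so each term in~\eqref{eq:GS} is nonnegative. Hence $v=0$.
\end{proof}

Groups of two give an explicit test. A \emph{pair form} is
\begin{multline}\label{eq:pair}
q(v)=\big(\beta_1v_i+\alpha_1(Av)_i+\sigma\beta_2v_j+\sigma\alpha_2(Av)_j\big)^2\\
-4\sigma\beta_1\beta_2v_iv_j,
\end{multline}
with $i\ne j$, $\sigma\in\{\pm1\}$ and $\alpha_1,\alpha_2,\beta_1,\beta_2\ge0$. Nonnegative multiples of pair forms are pair forms.

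\begin{definition}[Pairwise stability]
We write $A\in\PS$ if $v^\top\Lambda Av+\sum_lq_l(v)$ is negative definite for some $\Lambda\in\mathbb D^n_+$ and finitely many pair forms $q_l$.
\end{definition}

Let $E_{ij\sigma}v=(v_i,\sigma v_j,(Av)_i,\sigma(Av)_j)^\top$. For a $4\times4$ matrix $Z$, let $\widehat Z$ be $Z$ with its $(1,2)$ and $(2,1)$ entries negated.

\begin{proposition}[Semidefinite test]\label{prop:LMI}
The class $\PS$ is open, and $\LDS\subseteq\PS\subseteq\GS$. Moreover, $A\in\PS$ if and only if
\[
\tfrac12(A^\top\Lambda+\Lambda A)+\sum_{i<j,\ \sigma=\pm1}E_{ij\sigma}^\top\widehat Z_{ij\sigma}E_{ij\sigma}\prec0
\]
for some $\Lambda\in\mathbb D^n_+$ and entrywise nonnegative $Z_{ij\sigma}\succeq0$.
\end{proposition}
\begin{proof}
Openness and $\LDS\subseteq\PS$ follow from the definition. The form~\eqref{eq:pair} has matrix $E_{ij\sigma}^\top\widehat ZE_{ij\sigma}$, where $Z=cc^\top$ and $c=(\beta_1,\beta_2,\alpha_1,\alpha_2)^\top$. The last claim thus follows from~\cite{MM}.

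It remains to prove $\PS\subseteq\GS$. The term $\lambda_iv_i(Av)_i$ equals $F(C_{\mathbf e_i}v)$ for the admissible form $F(w)=-\lambda_iw_1w_2$. The form
\[
F_0(w)=(w_1+w_2-w_3)^2-4w_1w_2
\]
is symmetric in its three arguments, so it is admissible with $c_{ij}=4$. Since the certificate is strict, we may perturb it so that $\alpha_1,\alpha_2>0$ in every pair form. Then $q(v)=F(C_yv)$, with $y=\alpha_1\mathbf e_i+\sigma\alpha_2\mathbf e_j$ and the admissible form $F(w)=F_0(\beta_1w_1/\alpha_1,\beta_2w_2/\alpha_2,w_3)$.
\end{proof}

In the following circuit, population 3 excites two inhibitory populations, one of which inhibits the other.

\begin{proposition}[Strict enlargement of LDS]\label{prop:strict}
The matrix
\[
A_\kappa=\begin{bmatrix}-1&0&1\\-1&-1&1\\0&-\kappa&-1\end{bmatrix}
\]
is in $\PS$ for every $\kappa>0$ and lies outside the closure of $\LDS$ for $\kappa>8$. For every $n\ge3$, the open set $\PS\setminus\overline{\LDS}$ is nonempty.
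\end{proposition}
\begin{proof}
Take $(i,j)=(1,2)$, $\sigma=-1$, $\beta_1=1/2$ and $\beta_2=\alpha_1=\alpha_2=\kappa/2$. Then $q(v)=v_1^2/4+\kappa v_1v_2$. With $\Lambda=\diag(1,\kappa,1)$,
\[
v^\top\Lambda A_\kappa v+q(v)=-\tfrac34v_1^2+v_1v_3-v_3^2-\kappa v_2^2,
\]
which is negative definite. Next let
\[
X=\begin{bmatrix}12&-3&12\\-3&1&-2\\12&-2&16\end{bmatrix}+\varepsilon ww^\top,\qquad w=\begin{bmatrix}1\\1\\3\end{bmatrix}.
\]
For $\varepsilon>0$ we have $X\succeq0$, and the diagonal of $A_\kappa X$ is $(2\varepsilon,\ \varepsilon,\ 2\kappa-16-3\varepsilon(\kappa+3))$. This is positive if $\kappa>8$ and $\varepsilon$ is small. Thus $\tr(\Lambda AX)>0$ for all $A$ near $A_\kappa$ and all $\Lambda\in\mathbb D^3_+$, which excludes LDS. For $n>3$, use $\diag(A_\kappa,-I)$ and the fact that LDS passes to principal submatrices.
\end{proof}

The test also covers large, densely coupled networks. Give each population an interneuron that receives the same recurrent drive and inhibits it with gain $\kappa_i$.

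\begin{proposition}[Feedforward inhibition]\label{prop:FF}
If $W-D\in\LDS$ and $K=\diag(\kappa_1,\dots,\kappa_n)$ with $0\le\kappa_i\le1$, then
\[
\tilde A=\begin{bmatrix}W-D&-K\\W&-I\end{bmatrix}\in\PS .
\]
\end{proposition}
\begin{proof}
Write $v=(p,r)$. For the pair $(i,n+i)$, take $\sigma=-1$, $\alpha_1=\alpha_2=1$, $\beta_1=d_i$ and $\beta_2=1-\kappa_i+\varepsilon$. The pair form is $\varepsilon^2r_i^2+4d_i(1-\kappa_i+\varepsilon)p_ir_i$. Dividing by the second coefficient and letting $\varepsilon\downarrow0$ shows that $p_ir_i$ is a limit of pair forms. If $\Lambda$ certifies $W-D$, then
\begin{multline*}
v^\top\diag(\Lambda,\delta I)\tilde Av+\textstyle\sum_i\lambda_i\kappa_ip_ir_i\\
=p^\top\Lambda(W-D)p+\delta r^\top Wp-\delta\|r\|^2 .
\end{multline*}
This is negative definite for small $\delta>0$, and it remains so when each $p_ir_i$ is replaced by a close enough pair form.
\end{proof}

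The matrix $\tilde A$ need not be LDS. Take $D=I_2$, $K=\kappa I_2$ and $W=\omega J$, where $J$ is the rotation by $\pi/2$. Averaging an LDS certificate with its conjugate by $\diag(J,J)$ gives one proportional to $\diag(I,\delta I)$. This requires $\kappa^2+\delta^2\omega^2<4\delta$, and so $\kappa|\omega|<2$. Proposition~\ref{prop:FF} allows every $\omega$.

\section{Dissipation along trajectories}
An admissible form can be negative at an instant when all coordinates of a curve move in the same direction. Under an order condition, most such instants are compensated by earlier ones.

\begin{lemma}[Integral inequality for unordered curves]\label{lem:curve}
Let $F$ satisfy~\eqref{eq:adm} with all $c_{ij}\in[0,c]$. Let $z:[s,s']\to\R^k$ be Lipschitz, let $G\ni s$ be a full-measure set of differentiability points, and let $\bar z,\bar w\in\R^k$. Assume that
\begin{enumerate}[(a)]
\item no $t,t'\in G$ satisfy $z(t')\ge z(t)$ and $\dot z(t')\gg\dot z(t)$;
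\item for no $t\in G$ do all entries of $(z(t)-\bar z,\ \dot z(t)-\bar w)$ share a strict sign.
\end{enumerate}
Then, for every $\delta\in(0,1]$,
\begin{multline*}
-\int_s^{s'}F(\dot z)\,dt\le\frac c\delta\|\dot z(s)\|\,\|z(s)-\bar z\|_1\\
+c\int_s^{s'}\big(\delta\|\dot z\|^2+\|\bar w\|\|\dot z\|\big)dt .
\end{multline*}
\end{lemma}
\begin{proof}
After removing a null set, $G$ is Borel. Call $t\in G\setminus\{s\}$ \emph{falling} if $\dot z(t)\ll0$ and \emph{rising} if $\dot z(t)\gg0$. At almost all other times, $F(\dot z)\ge0$. A falling time $t$ is a \emph{record} if $z(t')\gg z(t)$ for all $t'\in[s,t)$. All definitions and arguments for falling times apply to rising times after negating $z,\bar z,\bar w$.

\emph{Step 1: a pairing.} For a falling time $t$ that is not a record, let
\[
\pi(t)=\max\{t'\in[s,t):z(t')\not\gg z(t)\}.
\]
The maximum exists because $z\gg z(t)$ just before $t$. We have $z\gg z(t)$ on $(\pi(t),t)$. By continuity, $z(\pi(t))\ge z(t)$, with equality in some coordinate.

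The map $\pi$ and its domain are Borel. Indeed, for $t_0\ge s$, a falling time $t$ is in the domain with $\pi(t)\ge t_0$ exactly when $\min_{t'\in[t_0,t_1]}\min_i(z_i(t')-z_i(t))\le0$ for some rational $t_1\in[t_0,t)$.

The map is injective on falling and rising times together. Suppose $\pi(t_1)=\pi(t_2)=t'$. If $t_1<t_2$ are both falling, then $z(t')\ge z(t_1)\gg z(t_2)$, contrary to the definition of $\pi(t_2)$. If $t_1$ is falling and $t_2$ is rising, then $z(t_2)\ge z(t')\ge z(t_1)$, contrary to~(a).

\emph{Step 2: compensation.} Let $U_i$ consist of those $t$ in the domain of $\pi$ for which $i$ is the first index with $z_i(\pi(t))=z_i(t)$. For almost every $\lambda$, the level set $\{z_i=\lambda\}$ lies in $G$ and $\dot z_i\ne0$ on it. Take a falling $t\in U_i$ at such a level, and put $t'=\pi(t)$. Since $z_i>\lambda$ on $(t',t)$, we have $\dot z_i(t')>0$. By~(a), there is $j\ne i$ with $\dot z_j(t')\le\dot z_j(t)<0$. Applying~\eqref{eq:adm} at both times gives
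\[
\frac{F(\dot z(t))_-}{|\dot z_i(t)|}\le c_{ij}|\dot z_j(t)|\le c_{ij}|\dot z_j(t')|\le\frac{F(\dot z(t'))_+}{|\dot z_i(t')|}.
\]
Sum over all $t\in U_i$ at this level and integrate in $\lambda$. By~\eqref{eq:area} and injectivity,
$\int_{U_i}F(\dot z)_-\le\int_{\pi(U_i)}F(\dot z)_+$.
The sets $\pi(U_i)$ are disjoint. Hence, if $\mathcal R$ is the set of falling and rising records,
\begin{equation}\label{eq:records}
-\int_s^{s'}F(\dot z)\,dt\le\int_{\mathcal R}F(\dot z)_-\,dt .
\end{equation}

\emph{Step 3: records.} Let $\mathcal R_i$ be the set of records at which $z_i$ lies in the closed interval between $\bar z_i$ and $z_i(s)$. By the definition of a record, $z_i$ is injective on $\mathcal R$. So~\eqref{eq:area} gives
\begin{equation}\label{eq:Ri}
\int_{\mathcal R_i}|\dot z_i|\,dt\le|z_i(s)-\bar z_i|.
\end{equation}
Let $t$ be a falling record, and recall that $F(\dot z)_-\le c|\dot z_i\dot z_j|$ for all $i\ne j$. If $t$ is in no $\mathcal R_i$, then $z(t)\ll\bar z$. By~(b), $\bar w_j\le\dot z_j(t)<0$ for some $j$, so $F(\dot z)_-\le c\|\bar w\|\|\dot z\|$ at $t$.

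Now let $t\in\mathcal R_i$. Since $z(s)\gg z(t)$, (a) gives $j$ with $\dot z_j(s)\le\dot z_j(t)<0$. If $j\ne i$, then $F(\dot z)_-\le c\|\dot z(s)\||\dot z_i|$ at $t$. If $j=i$, then $F(\dot z)_-\le c|\dot z_i|\|\dot z\|\le c\dot z_i^2/\delta+c\delta\|\dot z\|^2$. In both cases,
\[
F(\dot z(t))_-\le\tfrac c\delta\|\dot z(s)\|\,|\dot z_i(t)|+c\delta\|\dot z(t)\|^2 .
\]
Inserting these bounds in~\eqref{eq:records} and using~\eqref{eq:Ri} proves the claim.
\end{proof}

We apply the lemma to a system~\eqref{eq:CF} that has an equilibrium $x^\star$. After translating the state and the curves, we assume that $x^\star=0$, $u=0$ and $(0,0)\in\G_i$. Along a solution, write $g=Ax$ and $v=\dot x$. Then~\eqref{eq:CF} says that $(x_i,g_i,v_i)$ belongs to
\[
\N_i=\{(\xi,\zeta,w)\in\R^3:(\xi+a_iw,\ \zeta-b_iw)\in\G_i\}.
\]
Let $V_i$ be the set of first coordinates shared by two distinct points of $\G_i$, and let $H_i$ be the corresponding set of second coordinates. Both are countable by monotonicity. Call $t>0$ \emph{regular} if $v(t)$ exists, \eqref{eq:CF} holds at $t$, and for all $i$,
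\[
x_i(t)\in V_i\Rightarrow v_i(t)=0,\qquad g_i(t)\in H_i\Rightarrow\dot g_i(t)=0 .
\]
Almost every time is regular.

\begin{proposition}[Dissipation estimate]\label{prop:diss}
Let $A\in\GS$. There is $C\ge1$, depending only on $A$, with the following property. For every solution, every regular $s$, every $s'\ge s$ and every choice of reference points $(\bar x_i,\bar g_i,\bar v_i)\in\N_i$,
\begin{equation}\label{eq:diss}
\int_s^{s'}\|v\|^2dt\le C\|v(s)\|\,\varrho+C\|\bar v\|_\infty\int_s^{s'}\|v\|\,dt,
\end{equation}
where $\varrho=\|x(s)-\bar x\|_1+\|g(s)-\bar g\|_1$. It is not required that $\bar g=A\bar x$.
\end{proposition}
\begin{proof}
Fix $y\ne0$ with support $I$. We check the hypotheses of Lemma~\ref{lem:curve} on the regular times, for
\begin{gather*}
z=C_yx,\qquad\bar z=((y_i\bar x_i)_{i\in I},-y^\top\bar g),\\
\bar w=((y_i\bar v_i)_{i\in I},0).
\end{gather*}

Suppose (a) fails, and let $\Delta$ denote the value at $t'$ minus the value at $t$. For $i\in I$ we have $y_i\Delta x_i\ge0$ and $y_i\Delta v_i>0$. We claim that
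\begin{equation}\label{eq:alt}
y_i\Delta g_i>0\quad\text{or}\quad\Delta g_i=\Delta\dot g_i=0 .
\end{equation}
Assume $y_i\Delta g_i\le0$. Then
\[
y_i\Delta(x_i+a_iv_i)\ge0\ge y_i\Delta(g_i-b_iv_i).
\]
One of the two outer terms vanishes because $\G_i$ is monotone. They do not both vanish, because $a_i+b_i>0$. If the left one vanishes, then $a_i=0$ and $x_i(t)=x_i(t')\in V_i$. Regularity gives $\Delta v_i=0$, a contradiction. So the right one vanishes, $b_i=0$, and $g_i(t)=g_i(t')\in H_i$. Regularity now gives~\eqref{eq:alt}.

Since $y^\top\Delta g\le0$, the second alternative in~\eqref{eq:alt} holds for all $i\in I$. Hence $y^\top\Delta\dot g=0$, which contradicts $\Delta\dot z\gg0$.

Suppose (b) fails. Then, for some $i\in I$, the numbers $x_i-\bar x_i$, $v_i-\bar v_i$ and $\bar g_i-g_i$ share a strict sign. This contradicts the monotonicity of $\G_i$.

Now apply Lemma~\ref{lem:curve} to each term of~\eqref{eq:GS} and add. The sum in~\eqref{eq:GS} is at most $-\mu\|v\|^2$ for some $\mu>0$. With a constant $C_0$ determined by the certificate, we obtain
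\[
(\mu-C_0\delta)\int_s^{s'}\!\|v\|^2\le\frac{C_0}\delta\|v(s)\|\varrho+C_0\|\bar v\|_\infty\int_s^{s'}\!\|v\| .
\]
Choose $\delta\in(0,1]$ with $C_0\delta\le\mu/2$.
\end{proof}

\section{Global stability at every timescale}
To obtain constants that depend only on $A$, we choose reference points that are slow and close to the current state. The next lemma provides them, at a cost that telescopes. It concerns one population, so we drop the index $i$.

\begin{lemma}[Slow reference points]\label{lem:ref}
Given $\G\ni(0,0)$ and $a,b$, there are at most five nondecreasing functions $\Psi:(0,\infty)\to[0,\infty]$ with the following property. If $(x,g,v)\in\N$ and $0<2\eta\le|v|\le\nu$, then for one of them and some $(\bar x,\bar g,\bar v)\in\N$,
\begin{gather*}
|\bar v|\le2\eta,\qquad\Psi(\eta)\le|x|+|g|,\\
|x-\bar x|+|g-\bar g|\le\Psi(2\nu)-\Psi(\eta).
\end{gather*}
\end{lemma}
\begin{proof}
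First let $|x|<a\eta$ and $v>0$. For $\xi>0$, choose $\psi(\xi)$ with $(\xi,\psi(\xi))\in\G$, or put $\psi(\xi)=\infty$ if there is no such point. The first coordinates of $\G$ form an interval containing $0$, so $\psi$ is nonnegative and nondecreasing. Since $a\eta<x+av<2a\nu$,
\[
\psi(a\eta)\le g-bv\le\psi(2a\nu).
\]
Take $\Psi(\theta)=\psi(a\theta)+b\theta$ and
\[
\bar x=x,\qquad\bar v=\eta-x/a,\qquad\bar g=\psi(a\eta)+b\bar v .
\]
This point is in $\N$, with $0<\bar v<2\eta$. Moreover $\Psi(\eta)\le g$, and
\[
0\le g-\bar g\le\psi(2a\nu)-\psi(a\eta)+b\nu\le\Psi(2\nu)-\Psi(\eta).
\]
The case $|x|<a\eta$, $v<0$ follows by negating $x,g,v,\G$, and gives a second function.

If $|g|<b\eta$, apply the same argument to the point $(-g,-x,v)$, the parameters $(b,a)$ and the curve $\{(-\zeta,-\xi):(\xi,\zeta)\in\G\}$. This gives two more functions.

Finally, if $|x|\ge a\eta$ and $|g|\ge b\eta$, take $\Psi(\theta)=(a+b)\theta$ and $(\bar x,\bar g,\bar v)=(x+av,\,g-bv,\,0)$.
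\end{proof}

\begin{theorem}[Uniform GES under groupwise stability]\label{thm:main}
Let $A\in\GS$. There are $M\ge1$ and $\rho>0$, depending only on $A$, such that the following holds. For every system~\eqref{eq:CF} that has an equilibrium $x^\star$, every solution and every $t\ge0$,
\[
\|x(t)-x^\star\|\le\int_t^\infty\|\dot x\|\le M\mathrm e^{-\rho t/\Theta}\|x(0)-x^\star\|,
\]
where $\Theta=\max_i\max\{a_i,b_i\}$.
\end{theorem}
\begin{proof}
Use the normalization of Section~V. Let $L=\sqrt n(1+\|A\|)$, so that $\|x\|_1+\|g\|_1\le L\|x\|$. With zero reference points, \eqref{eq:diss} gives
\begin{equation}\label{eq:energy}
\int_s^\infty\|v\|^2dt\le CL\|v(s)\|\|x(s)\|\quad\text{for regular }s .
\end{equation}
Fix a regular $s_0$. We first prove that
\begin{equation}\label{eq:length}
\int_{s_0}^\infty\|v\|\,dt\le M\|x(s_0)\| .
\end{equation}
By~\eqref{eq:energy}, we may assume $x(s_0)\ne0$.

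\emph{Step 1: halving the speed.} Given a regular $s_k$, let $\nu_k=\|v(s_k)\|$. If $\nu_k=0$, we stop; by~\eqref{eq:energy} the solution is at rest from then on. Otherwise~\eqref{eq:energy} shows that there are regular times after $s_k$ with speed at most $\nu_k/2$. Let $s_k'$ be their infimum. Choose $s_{k+1}$ among them so that $\int_{s_k'}^{s_{k+1}}\|v\|\le2^{-k-1}\|x(s_0)\|$. Put
\[
\ell_k=\int_{s_k}^{s_k'}\|v\|\,dt,\qquad R_k=2\|x(s_0)\|+\sum_{j<k}\ell_j .
\]
Both $\|x(s_k)\|$ and the length travelled on $[s_0,s_k]$ are at most $R_k$.

\emph{Step 2: two bounds on $\ell_k$.} On $[s_k,s_k']$ the speed exceeds $\nu_k/2$ a.e. Hence~\eqref{eq:energy} gives
\begin{equation}\label{eq:crude}
\ell_k\le2CLR_k .
\end{equation}
Next let $\eta_k=\nu_k/(8C)$. If $|v_i(s_k)|<2\eta_k$, take $(x_i,g_i,v_i)(s_k)$ itself as the $i$th reference point. Otherwise take the point of Lemma~\ref{lem:ref} with $(\eta,\nu)=(\eta_k,\nu_k)$. Then~\eqref{eq:diss} gives $\nu_k\ell_k/2\le C\nu_k\varrho+\nu_k\ell_k/4$, that is, $\ell_k\le4C\varrho$. If $\ell_k>0$, the population that contributes most to $\varrho$ supplies a function $\Psi$ with
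\begin{equation}\label{eq:fine}
\ell_k\le4Cn\big(\Psi(2\nu_k)-\Psi(\eta_k)\big),\quad\Psi(\eta_k)\le LR_k .
\end{equation}
Call this $\Psi$ the label of $k$. There are at most $5n$ labels.

\emph{Step 3: summation.} Fix an integer $p$ with $2^p\ge16C$. Then $2\nu_j\le\eta_k$ whenever $j\ge k+p$. Consider a label $\Psi$ that first occurs at $k_0$. Call an index $k$ with this label \emph{early} if $k<k_0+p$, and \emph{late} otherwise.

For late $k$, the intervals $[\eta_k,2\nu_k]$ lie in $(0,\eta_{k_0}]$. Within one residue class modulo $p$, their interiors are disjoint. By~\eqref{eq:fine}, the late $\ell_k$ with this label therefore sum to at most
\[
4Cnp\,\Psi(\eta_{k_0})\le4CnpLR_{k_0}.
\]
For the early indices we use~\eqref{eq:crude}. With $B=2CL+4CnpL$, this yields
\[
R_k\le R_0+B\sum_{j<k,\ j\text{ early}}R_j .
\]
There are at most $5np$ early indices in all. By induction, $R_k\le M\|x(s_0)\|$ for every $k$, where $M=2(1+B)^{5np}$. If the sequence is infinite, then $\nu_kR_k\to0$, and~\eqref{eq:energy} shows that there is no motion after $\sup_ks_k$. This proves~\eqref{eq:length}. By continuity, it holds for every $s_0\ge0$.

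\emph{Step 4: decay.} By Lemma~\ref{lem:P} and compactness of the unit sphere, there is $m>0$, depending only on $A$, such that each $x\ne0$ has an index $i$ with
\[
x_ig_i<0,\qquad\min\{|x_i|,|g_i|\}\ge m\|x\| .
\]
Since $(0,0)\in\G_i$, we have $(x_i+a_iv_i)(g_i-b_iv_i)\ge0$. This forces $\Theta\|v\|\ge m\|x\|$ a.e.

Let $\ell(t)=\int_t^\infty\|v\|$. By~\eqref{eq:length},
\[
\dot\ell=-\|v\|\le-\frac{m}{M\Theta}\,\ell\quad\text{a.e.}
\]
This gives the second inequality of the theorem, with $\rho=m/M$. The solution converges because its length is finite. Its limit is $0$ because $\|x\|\le\Theta\|v\|/m$ is integrable. Hence $\|x(t)\|\le\ell(t)$.
\end{proof}

\begin{corollary}[The family and its endpoints]\label{cor:main}
Let $A\in\GS$, with $M,\rho$ as above. For all $D\in\mathbb D^n_+$ (with $W=A+D$) and all $u$, $\tau$ and $\Phi$ as in Section~III, each of the four systems has a unique equilibrium $x^\star$. All solutions satisfy
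\[
\|x(t)-x^\star\|\le M\mathrm e^{-\rho\gamma t}\|x(0)-x^\star\|,
\]
where
\[
\gamma=\begin{cases}
\min\{1,d_{\min}\}&\text{for \eqref{eq:FR}},\\
\min\{1,d_{\min}/\tau\}&\text{for \eqref{eq:LTN}},\\
1&\text{for \eqref{eq:PDS}},\\
d_{\min}&\text{for \eqref{eq:HSS}}.
\end{cases}
\]
With time constants $T$, the same holds with $\gamma/\max_iT_{ii}$ in place of $\gamma$.
\end{corollary}
\begin{proof}
An equilibrium exists by Lemma~\ref{lem:P} and the Appendix. Lemma~\ref{lem:form} and Theorem~\ref{thm:main} give the estimate, which implies uniqueness.
\end{proof}

\section{Three populations: an exact criterion}
For $n=3$, let $m_i$ be the minor of $A$ obtained by deleting row and column $i$. The first lemma is a case of Cain's criterion~\cite{Cain}.

\begin{lemma}[D-stability in dimension three]\label{lem:Cain}
Let $-A$ be a $3\times3$ P-matrix. Then $A$ is D-stable if and only if
\begin{equation}\label{eq:Cain}
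\textstyle\sum_{i=1}^3\sqrt{|A_{ii}|m_i}>\sqrt{|\det A|}.
\end{equation}
\end{lemma}
\begin{proof}
By the Routh--Hurwitz test, $\diag(s_1,s_2,s_3)A$ is Hurwitz exactly when $(\sum_is_i|A_{ii}|)(\sum_im_i/s_i)>|\det A|$. By Cauchy--Schwarz, the minimum of this product over $s\gg0$ is the square of the left side of~\eqref{eq:Cain}, and it is attained.
\end{proof}

\begin{proposition}[Existence of a pairwise certificate]\label{prop:three}
If $-A$ is a $3\times3$ P-matrix and $A$ is D-stable, then $A\in\PS$.
\end{proposition}
\begin{proof}
Suppose $A\notin\PS$. Consider the convex cone of forms $v^\top\Lambda Av+\sum_lq_l(v)$, where $\Lambda$ is any real diagonal matrix. It contains no negative definite form. Indeed, pair forms are nonnegative at each $\mathbf e_i$, so such a form would have $\lambda_iA_{ii}<0$ and hence $\Lambda\succ0$.

Separating this cone from the negative definite forms gives a matrix $X$ in
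\[
\mathcal K=\{X\succeq0:\ \tr X=1,\ (AX)_{ii}=0\text{ for all }i\}
\]
such that $\tr(QX)\ge0$ for the matrix $Q$ of every pair form.

For any $X\in\mathcal K$, choose vectors $r_i\in\R^3$ with $X_{ij}=\langle r_i,r_j\rangle$. Put $p_i=\sum_jA_{ij}r_j$ and $Y=AX$. Then $Y_{ij}=\langle p_i,r_j\rangle$ and $p_i\perp r_i$. For $\xi\in\R^3$, the vector $v(\xi)$ with entries $\langle r_i,\xi\rangle$ satisfies $(Av(\xi))_i=\langle p_i,\xi\rangle$.

\emph{Step 1: for $i\ne j$, neither $X_{ij}$ nor $Y_{ij}$ vanishes on $\mathcal K$.} Otherwise $w\perp r_j$, where $w$ is $r_i$ or $p_i$. Take an orthonormal basis that contains the normalizations of those of $w,r_j$ that are nonzero. Each basis vector $\xi$ is orthogonal to one of $r_i,p_i$ and to one of $r_j,p_j$. Let $l$ be the third index. The P-matrix property gives $\langle r_l,\xi\rangle\langle p_l,\xi\rangle<0$ unless $v(\xi)=0$. These three products sum to $\langle r_l,p_l\rangle=0$. So $v(\xi)=0$ on the whole basis and $X=0$, a contradiction.

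Since $\mathcal K$ is convex, the signs of these entries are constant on $\mathcal K$.

\emph{Step 2: some $i\ne j$ satisfy $X_{ij}Y_{ij}<0$ and $X_{ij}Y_{ji}<0$.} It is enough to check this at one point of $\mathcal K$. The set $\mathcal K$ is a nonempty compact section of the semidefinite cone by an affine space of dimension at least two. It therefore contains a singular matrix.

For that matrix, the vectors lie in a plane, which we identify with $\mathbb C$. They are nonzero by Step~1, so $p_j=\mathrm ik_jr_j$ with real $k_j\ne0$. If the $k_j$ all had the same sign, then $\diag(1/|k_j|)A$ would have the eigenvalue $\mathrm i$ or $-\mathrm i$. By D-stability, both signs occur.

Let $P_{ij}=X_{ij}Y_{ji}$, so that $P_{ii}=0$. The products $v_j(Av)_j$ equal $P_{ij}$ for $v=v(r_i)$, and $-P_{ij}$ for $v=v(\mathrm ir_i)$. Both vectors are nonzero by Step~1. By the P-matrix property, the two numbers $P_{ij}$, $j\ne i$, have opposite signs. The array
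\[
\omega_{ij}=k_iP_{ij}=k_ik_jX_{ij}\langle\mathrm ir_j,r_i\rangle
\]
is antisymmetric. It follows that $\omega_{12},\omega_{23},\omega_{31}$ have a common sign.

Along the cycle $1\to2\to3\to1$, the sign of $k_j$ changes in both directions. So some consecutive pair $(i,j)$ has $\omega_{ij}k_i<0<\omega_{ij}k_j$. For this pair, $P_{ij}=\omega_{ij}/k_i<0$ and $P_{ji}=-\omega_{ij}/k_j<0$, as claimed.

\emph{Step 3: a violated pair form.} Return to the separating matrix $X$. Permuting coordinates and changing their signs preserves the hypotheses and the family of pair forms. By Step~2, we may thus assume
\[
X_{12}>0,\qquad Y_{12}<0,\qquad Y_{21}<0 .
\]
Let $I=\{1,2\}$. Choose $\alpha\in\R^2\setminus\{0\}$ with $\alpha_1A_{13}+\alpha_2A_{23}=0$, and put $\beta=-A_{II}^\top\alpha$. Then
\begin{equation}\label{eq:rel}
\alpha_1p_1+\alpha_2p_2+\beta_1r_1+\beta_2r_2=0 .
\end{equation}
As $-A_{II}^\top$ is a P-matrix, $\alpha_j\beta_j>0$ for some $j$. After exchanging the indices and negating $\alpha$ if necessary, $\alpha_2,\beta_2>0$.

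Set $\theta=\beta_2X_{12}/X_{11}>0$. Pairing~\eqref{eq:rel} with $r_1$ gives $(\beta_1+\theta)X_{11}=-\alpha_2Y_{21}>0$. Pairing it with $r_2$ then gives
\[
-\alpha_1Y_{12}=\beta_1X_{12}+\beta_2X_{22}>\beta_2\Big(X_{22}-\frac{X_{12}^2}{X_{11}}\Big)\ge0,
\]
so $\alpha_1>0$. Take the pair form on $(1,2)$ with $\sigma=1$ and coefficients $\alpha_1,\alpha_2,\beta_1+2\theta,\beta_2$, all of which are positive. By~\eqref{eq:rel}, its matrix $Q$ satisfies
\begin{align*}
\tr(QX)&=\|2\theta r_1\|^2-4(\beta_1+2\theta)\beta_2X_{12}\\
&=-4\theta(\beta_1+\theta)X_{11}<0 .
\end{align*}
This contradicts the choice of $X$.
\end{proof}

\begin{theorem}[Exact criterion for three populations]\label{thm:three}
Let $n=3$ and fix $D$ and $W$. The following are equivalent:
\begin{enumerate}[(i)]
\item $A\in\PS$;
\item $A\in\GS$;
\item all four systems are GES for all $u$, $\tau$, $\Phi$ and time constants $T$;
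\item \eqref{eq:PDS}, or~\eqref{eq:LTN} for one fixed $\tau$, has a GAS equilibrium for all $u$ and $T$;
\item $-A$ is a P-matrix and~\eqref{eq:Cain} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:LMI} and Corollary~\ref{cor:main} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (iii) contains (iv). Lemma~\ref{lem:Cain} and Proposition~\ref{prop:three} give (v)$\Rightarrow$(i).

For (iv)$\Rightarrow$(v), we place the equilibrium on a face, as in the necessity result of~\cite{NC}. Given a nonempty $I\subseteq[3]$, let $d_ix_i^\star=1/2$ on $I$ and $x_i^\star=0$ elsewhere. Choose $u$ so that $(Ax^\star+u)_i$ is $0$ on $I$ and $-1$ elsewhere. Then $x^\star$ is an equilibrium. Near $x^\star$, the face $\{x_i=0,\ i\notin I\}$ is invariant, and on it $T_{II}\dot x_I=A_{II}(x_I-x_I^\star)$. Thus $T_{II}^{-1}A_{II}$ is Hurwitz for all $I$ and $T$. Hence $-A$ is a P-matrix and $A$ is D-stable, and Lemma~\ref{lem:Cain} gives~\eqref{eq:Cain}.
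\end{proof}

\section{Discussion}
For fixed $A$, the dependence on $\tau$ and $D$ in Corollary~\ref{cor:main} is optimal up to a constant factor. Under a sufficiently negative input, $x_i$ decays in $\X$ at exactly the rate $d_i/\tau$. Near an interior equilibrium, no nonconstant solution decays at a rate above $\|A\|$. The values of $M$ and $\rho$ produced by our proof are, however, conservative. When $A\in\LDS$, the explicit estimates of~\cite{src,cert} will usually be better for a given system.

The length bound also implies that, if $A\in\GS$ and $x^\star$ is interior to $\X$, then~\eqref{eq:HSS} reaches $x^\star$ in finite time. Indeed, at any nearby $x\ne x^\star$ some $(Ax+u)_i$ is nonzero. The speed there is at least $\min\{d_ix_i,1-d_ix_i\}$, which is bounded away from zero.

Theorem~\ref{thm:three} quantifies over all time constants and does not characterize stability for one fixed $T$. It is consistent with the oscillating example of~\cite{Sab}, which violates~\eqref{eq:Cain}: the two sides are about $9.26$ and $10.68$.

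\section{Conclusions}
Groupwise stability can replace LDS in the global stability theorems for the $\tau$-LTN family, for its two endpoints, and for firing-rate networks with nondecreasing $1$-Lipschitz activations. It gives a prefactor that depends only on $W-D$, and its pairwise case can be checked by semidefinite programming. For three populations, no weaker condition gives stability for all inputs and time constants. For $n\ge4$ we prove sufficiency only, and we have not determined whether groups of more than two populations certify additional matrices.

\appendices
\section{Existence of an equilibrium}
Let $-A$ be a P-matrix. The argument of~\cite[Proposition IV.2]{cert} needs only this property, and we recall it. Let $f$ be the vector field of~\eqref{eq:FR}. Then $f(x)-f(x')=J(x-x')$, where $J=KA-(I-K)D$ and $K$ is diagonal with entries $k_i\in[0,1]$. For $v\ne0$, choose $i$ with $v_i(Av)_i<0$. Then
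\[
v_i(Jv)_i=k_iv_i(Av)_i-(1-k_i)d_iv_i^2<0,
\]
so $J$ is invertible. By compactness in $K$, there is $c>0$ with $\|f(x)-f(x')\|\ge c\|x-x'\|$. The image of $f$ is therefore closed, and it is open by invariance of domain. Hence $f$ has a zero.

For $\Phi=[\cdot]_0^1$, this zero lies in $\X$ and satisfies $(x_i,(Ax+u)_i)\in\G_i$, with the curves of Lemma~\ref{lem:form}. This is also the equilibrium condition for~\eqref{eq:LTN}, \eqref{eq:PDS} and~\eqref{eq:HSS}. Time constants do not change equilibria.

\end{document}
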